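\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\ADL}{\mathrm{ADL}^{\mathrm{Lip}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
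\newtheorem{definition}[theorem]{Definition}

\title{Covering Numbers, VC Dimension, and Approximate Description Length in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Katzhendler \cite{DK} showed that for classes of real-valued functions, Approximate Description Length (ADL) essentially agrees with Covering Numbers and VC Dimension, and that this agreement fails when the range has high dimension. This leaves open what determines the sample complexity of classes with such a range.

We prove that for worst-case Lipschitz losses it is determined by Covering Numbers. This holds for every class with values in every metric space, up to factors that are polylogarithmic in the sample size and independent of the space. The equivalence with VC Dimension and ADL is restored as well, once both are defined through Lipschitz tests. The main step is a Sauer--Shelah lemma with no dependence on the range: a class of dimension $s$ at scale $\gamma$ has log-covering number $O(s^{1+2/k}\log^2(2ms))$ on $m$ points at scale $(k+1)\gamma$. We also show that the optimal exponent is $1+\Theta(1/k)$, in contrast with the real line, where it is $1$.
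\end{abstract}

\section{Introduction}

Many of the function classes used in learning have outputs of high dimension. Multiclass predictors, embeddings and the hidden layers of a neural network are all of this kind. The standard way to bound their sample complexity is to cover the class in the metric of its range, and then to use only the fact that whatever is applied next, a loss or a further layer, is Lipschitz \cite{Haussler,BFT}. The resulting bounds often grow with the dimension of the range.

Approximate Description Length was introduced by Daniely and Granot \cite{DG19}, who used it to save a factor of the width in such bounds, for networks with smooth activations. Daniely and Katzhendler \cite{DK} then asked whether it is a general method, which always finds the correct sample complexity. For real-valued classes they gave an essentially positive answer, by tying ADL to Covering Numbers and VC Dimension. For vector-valued classes they showed that ADL can be much larger than the covering bound, and that no choice of norm makes the two equivalent.

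On the real line, Covering Numbers are the right benchmark for such a comparison because of the Sauer--Shelah lemma and its scale-sensitive versions \cite{Sauer,Shelah,ABCH}. A class that is hard to cover shatters many points, and is therefore hard to learn. For a general range this implication is missing, so it is not clear that \emph{either} method finds the correct sample complexity. The known extensions lose factors that depend on the range, and the known lower bounds that grow with its dimension were built for one class at a time.

We supply the missing implication for every metric space. It follows that Covering Numbers determine the sample complexity under worst-case Lipschitz losses, and that they are equivalent to natural versions of VC Dimension and of ADL. In particular, an analysis that uses nothing about the loss except that it is Lipschitz can never improve on Covering Numbers by more than logarithmic factors. Gains like those of \cite{DG19} have to come from further structure.

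\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The logarithm $\log$ and the Shannon entropy $\ent$ are in base $2$, and the Kullback--Leibler divergence $\KL$ is in base $e$. Throughout, $(\YY,\rho)$ is a metric space, $\HH\subset\YY^\XX$ is a nonempty class, and $\rho(y,P)=\inf_{p\in P}\rho(y,p)$. The set of $1$-Lipschitz functions $\YY\to\reals$ is denoted by $\Lip$. Data distributions are finitely supported, so no measurability questions arise.

\subsection{Covering Numbers, VC Dimension and Learning}

A loss is a function $\ell:\YY\times\ZZ\to[0,\infty)$, where $\ZZ$ is any label space. It is $1$-Lipschitz if $\ell(\cdot,z)\in\Lip$ for every $z$. For a distribution $\DD$ on $\XX\times\ZZ$ let $\ell_\DD(h)=\E_{(x,z)\sim\DD}\,\ell(h(x),z)$. The \emph{minimax risk} of $\HH$ is
\[
\Risk_m(\HH)=\sup_{\ell}\ \inf_{\mathcal A}\ \sup_{\DD}\Big(\E_{S\sim\DD^m}\ell_\DD(\mathcal A(S))-\inf_{h\in\HH}\ell_\DD(h)\Big).
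\]
Here $\ell$ ranges over the $1$-Lipschitz losses, and the learner $\mathcal A$ may return any function from $\XX$ to $\YY$.

\begin{definition}[Covering numbers]
$\NN_\infty(\HH,m,\varepsilon)$ is the least $N$ with the following property. For all $x_1,\ldots,x_m\in\XX$ there are $N$ functions $\XX\to\YY$ such that every $h\in\HH$ satisfies $\max_i\rho(h(x_i),g(x_i))\le\varepsilon$ for one of them, $g$. We define $\NN_2(\HH,m,\varepsilon)$ in the same way, with the weaker requirement $\frac1m\sum_i\rho(h(x_i),g(x_i))^2\le\varepsilon^2$.
\end{definition}

Covering Numbers bound the risk through Dudley's inequality, which we use in its truncated form.

\begin{lemma}[\cite{Dudley}]\label{lem:dudley}
Let $V\subset\reals^n$ be covered by $N(\varepsilon)$ Euclidean balls of radius $\varepsilon$, and let $\xi$ be a vector of independent uniform signs or independent standard Gaussians. For every $\alpha>0$,
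\[
\E\sup_{v\in V}\inner{\xi,v}\lesssim\alpha\sqrt n+\int_\alpha^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon .
\]
\end{lemma}

We next define a VC Dimension for metric-valued classes.

\begin{definition}[VC Dimension at scale $\gamma$]
Let $\gamma>0$. A \emph{$\gamma$-question} is a triple $(x,P^0,P^1)$, where $x\in\XX$, $P^0,P^1\subset\YY$, and $\rho(p,p')\ge\gamma$ for all $p\in P^0$, $p'\in P^1$. A function $h$ \emph{answers} $\beta\in\{0,1\}$ if $h(x)\in P^\beta$, and it may give no answer. A sequence of $s$ questions is \emph{shattered} if every vector of answers in $\{0,1\}^s$ is given by some $h\in\HH$. We denote by $\VC_\gamma(\HH)$ the supremum of the lengths of shattered sequences of $\gamma$-questions.
\end{definition}

For $\YY=\{0,1\}$ and $\gamma\le1$ this is the usual VC Dimension. In general it is the fat-shattering dimension, at margin $\gamma/2$, of the real-valued class
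\[
\Lip\circ\HH=\big\{(x,\phi)\mapsto\phi(h(x)) : h\in\HH\big\}\subset\reals^{\XX\times\Lip}.
\]
Several questions may concern the same point $x$. This is necessary, since a class can have large Covering Numbers even when $\XX$ is a single point.

\begin{lemma}[Sauer--Shelah \cite{Sauer,Shelah}]\label{lem:sauer}
Let $1\le s\le n$. A binary class of VC Dimension at most $s$ on at most $n$ points has at most $(en/s)^s$ elements.
\end{lemma}

\subsection{Approximate Description Length}

We use the definition of \cite{DK} for real-valued classes.

\begin{definition}[ADL]
A real-valued class $\FF$ has \emph{approximate description length $n$ on $m$ points} if the following holds. For every set $A$ of at most $m$ inputs and every distribution $\DD$ on $A$, there are a randomized encoder from $\FF$ to $\{0,1\}^*$ and a decoder from $\{0,1\}^*$ to $\reals^A$ such that for each $f\in\FF$, the code of $f$ has expected length at most $n$, and the decoded function $\hat f$ satisfies
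\[
\E\hat f(a)=f(a)\ \text{ for all }a\in A,\qquad \E_{a\sim\DD}\,\E\big(\hat f(a)-f(a)\big)^2\le1 .
\]
The \emph{Lipschitz ADL} of $\HH$, denoted $\ADL_m(\HH)$, is the infimum of such $n$ for $\FF=\Lip\circ\HH$.
\end{definition}

The vector-valued ADL of \cite{DG19,DK} asks for a random vector that estimates $\inner{u,h(x)}$ for all unit vectors $u$. Lipschitz ADL differs in two ways: the tests are all Lipschitz functions, and the estimate need not be linear in the test. It makes sense in every metric space, and it does not increase when $\HH$ is composed with a $1$-Lipschitz map, such as the ReLU.

\subsection{Our Contribution: Equivalence in Every Metric Space}

Our main result bounds Covering Numbers by the VC Dimension, with no reference to the size, dimension or diameter of $\YY$.

\begin{theorem}\label{thm:main}
Let $s\ge1$ be an integer and suppose that $\VC_\gamma(\HH)\le s$. Then for all integers $k,m\ge1$,
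\[
\log\NN_\infty\big(\HH,m,(k+1)\gamma\big)\lesssim s^{1+2/k}\log^2(2ms).
\]
\end{theorem}

Taking $k$ of order $\log(2s)$ gives the bound $O(s\log^2(2ms))$. Thus, at the price of a logarithmic factor in the scale, every metric space obeys a bound of the form that Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} proved for the unit interval.

To state the consequences for learning, we summarize all scales by
\begin{align*}
\Cov_m(\HH)&=\sup_{\varepsilon>0}\ \varepsilon^2\min\{m,\ \log\NN_\infty(\HH,m,\varepsilon)\},\\
\Dim_m(\HH)&=\sup_{\gamma>0}\ \gamma^2\min\{m,\ \VC_\gamma(\HH)\}.
\end{align*}
So $\Cov_m$ is the best $n$ in a bound of the form $\log\NN_\infty\le n/\varepsilon^2$, where entropy beyond $m$ is not counted.

\begin{theorem}\label{thm:equiv}
For every metric space $\YY$, every $\HH\subset\YY^\XX$ and every $m\ge2$,
\[
\Dim_m(\HH)\ \lesssim\ m\,\Risk_m(\HH)^2\ \lesssim\ \Cov_m(\HH)\log^2m\ \lesssim\ \Dim_m(\HH)\log^6m .
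\]
This remains true if $\Cov_m$ is defined with $\NN_2$. If $\YY$ has diameter at most $1$, then also
\[
\Dim_m(\HH)\ \lesssim\ 1+\ADL_m(\HH)\ \lesssim\ \big(1+\Cov_m(\HH)\big)\log^2m .
\]
\end{theorem}

The new inequality is the one that bounds $\Cov_m$ by $\Dim_m$. The others follow from standard arguments, and this one closes the cycle. The lower bound on the risk needs only one loss, $\ell(y,(P,\gamma))=\min\{\rho(y,P),\gamma\}$, which is the truncated distance from a set of acceptable outputs.

We give two consequences whose statements do not mention Covering Numbers. The first is that the minimax risk obeys a chain rule, whatever the intermediate space.

\begin{corollary}\label{cor:chain}
Let $\GG$ be a nonempty class of $\Lambda$-Lipschitz maps from $\YY$ to another metric space, where $\Lambda>0$. For $m\ge2$,
\[
\Risk_m(\GG\circ\HH)\lesssim\big(\Lambda\,\Risk_m(\HH)+\Risk_m(\GG)\big)\log^3m .
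\]
\end{corollary}

The second concerns the Euclidean space $\YY=\reals^d$. Let
\[
G_m(\HH)=\sup_{x_1,\ldots,x_m}\E\sup_{h\in\HH}\frac1m\sum_{i=1}^m\inner{g_i,h(x_i)},
\]
where the $g_i$ are independent standard Gaussian vectors. The vector contraction inequality \cite{Maurer} gives $\Risk_m(\HH)\lesssim G_m(\HH)$. It has a converse for every class.

\begin{corollary}\label{cor:contraction}
For $m\ge 2$ we have $G_m(\HH)\lesssim\sqrt d\,\Risk_{dm}(\HH)\log^3(dm)$. In particular, if $\Risk_m(\HH)\le\sqrt{n/m}$ for all $m$, then $G_m(\HH)\lesssim\sqrt{n/m}\,\log^3(dm)$.
\end{corollary}

On the real line, a constant ratio between the two scales is enough for a bound that is nearly linear in $s$ \cite{ABCH,MV}. It is natural to suspect that the exponent $1+2/k$ in Theorem \ref{thm:main} comes from the proof. Our last result shows that it does not, apart from the constant $2$.

\begin{theorem}\label{thm:lower}
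Fix an integer $k\ge1$ and $0<\alpha<\frac1{k+1}$. There is $\gamma>0$ such that for arbitrarily large $s$ there are a finite set $\YY\subset\ell_1$ of diameter $1$, an integer $m\le s^2$ and a class $\HH\subset\YY^{[m]}$ with
\[
\VC_\gamma(\HH)\le s\qquad\text{and}\qquad\log\NN_2\big(\HH,m,(k+1)\gamma\big)\ge s^{1+\alpha}.
\]
The same holds for subsets of Euclidean space, with radius $\sqrt{k+1}\,\gamma$ in place of $(k+1)\gamma$.
\end{theorem}

We do not determine the constant in the exponent $1+\Theta(1/k)$, nor the best powers of $\log m$. We also stress that Theorem \ref{thm:equiv} concerns the worst Lipschitz loss. For special losses, such as convex ones, learning can be much easier than Covering Numbers indicate \cite{MS}.

\paragraph{Earlier work.}
For real-valued classes, the bound of \cite{ABCH} was sharpened in \cite{MV,RV}, and the optimal scale is studied in \cite{AMMSW}. Defining a dimension by binary questions about the output goes back to the $\Psi$-dimensions of \cite{BCHL} and their margin versions \cite{Guermeur}. The corresponding covering bounds depend on the number of labels. Vector-valued classes have been treated one coordinate at a time \cite{FR,RST}. This suits the $\ell_\infty$ norm, but passing from it to the Euclidean norm costs a power of the dimension. One can also apply the real-valued theory to the distances from the points of a net. This is the case $k=1$ of Theorem \ref{thm:main}, and it loses a power of $s$. Lower bounds that grow with the dimension were proved for linear maps followed by a Lipschitz function in \cite{DG24,MS,SK}. The link between shattering by Lipschitz functions and packings of a single metric space appears in \cite{ALMW}. A chain rule for Gaussian averages in Euclidean space, with a different term for the outer class, is due to Maurer \cite{MaurerChain}.

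\section{The Sauer--Shelah Lemma for Metric Spaces}

Proofs on the real line find a question that splits the class into two large parts, and then recurse. This fails in high dimension. On a sphere, one of any two separated sets has exponentially small measure, so a typical function reveals almost nothing when it is asked a question.

We instead keep, at each point $x$, a list of candidate values for $h(x)$, and shorten the lists in stages. A stage divides the \emph{logarithm} of the list size by $s^{1/k}$ and adds $\gamma$ to the error. It costs about $s^{1+2/k}$ bits of information about $h$.

Throughout this section $\VC_\gamma(\HH)\le s$ with $s\ge1$, and $A\subset\XX$ is a fixed set of at most $m$ points. A \emph{menu} of size $N$ is a map $M$ that assigns to each $x\in A$ a set $M(x)\subset\YY$ of at most $N$ points, called centers. A function $h$ is \emph{$r$-close} to $M$ if $\rho(h(x),M(x))\le r$ for all $x\in A$.

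\begin{lemma}\label{lem:start}
There is a menu of size $2^{s+1}$ to which every $h\in\HH$ is $\gamma$-close.
\end{lemma}
\begin{proof}
Suppose that $\{h(x):h\in\HH\}$ contains $2^{s+1}$ points at pairwise distances at least $\gamma$. Index them by $\{0,1\}^{s+1}$. Each bit of the index defines a $\gamma$-question at $x$, and these $s+1$ questions are shattered, a contradiction. We can therefore take $M(x)$ to be a maximal $\gamma$-separated subset of $\{h(x):h\in\HH\}$.
\end{proof}

\subsection{Predicting a Short List}

Fix a menu $M$ of size $2^K$, and a finite set $\GG\subset\HH$ of functions that are $r$-close to it. For $h\in\GG$ and $x\in A$, choose a center $c_h(x)\in M(x)$ within distance $r$ of $h(x)$, and let
\[
B_h(x)=\{c\in M(x):\rho(h(x),c)\le r+\gamma\}.
\]
The next lemma is the main step. It says that from the centers of $h$ at a few random points we can produce a short list that meets $B_h(x)$ at a new point.

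We first reveal some centers, so that the next ones are nearly independent. This is the pinning argument of \cite{Montanari,RT}. We then hide each of the next centers at a random address in a table of random centers. If the random centers are often close to $h(x)$, they form the required list. If they are not, the address can be read from $h(x)$ by $\gamma$-questions, and these questions receive too many answer vectors. The cells that we use for this are related to the random partitions of \cite{CKR,MN}.

\begin{lemma}\label{lem:predict}
Let $8\le b\le K$ be integers, and set $w=\lceil32s/b\rceil$, $u=\lceil8K/b\rceil$ and $T=wu$. Let $(h,x_1,\ldots,x_T)$ be a random element of $\GG\times A^T$ whose law is invariant under permutations of $x_1,\ldots,x_T$. Then there is a function that maps
\[
\big(x_1,\ldots,x_T,\ c_h(x_1),\ldots,c_h(x_{T-1})\big)
\]
to a set of at most $2^b$ centers, such that this set meets $B_h(x_T)$ with probability at least $1/2$.
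\end{lemma}
\begin{proof}
Write $\mathbf x=(x_1,\ldots,x_T)$, $c_t=c_h(x_t)$ and $B_t=B_h(x_t)$.

\emph{Pinning.} For $0\le j<T$ let $a_j=\ent(c_{j+1}\mid\mathbf x,c_1,\ldots,c_j)$. By permutation invariance, $a_j=\ent(c_t\mid\mathbf x,c_1,\ldots,c_j)$ for every $t>j$. Hence $K\ge a_0\ge\cdots\ge a_{T-1}\ge0$, and some $j\in\{0,w,\ldots,(u-1)w\}$ satisfies $a_j-a_{j+w-1}\le K/u$. Fix this $j$, and put
\[
Z=(\mathbf x,c_1,\ldots,c_j),\qquad I=\{j+1,\ldots,j+w\}.
\]
By the chain rule,
\begin{equation}\label{eq:pin}
\sum_{t\in I}\ent(c_t\mid Z)-\ent(c_I\mid Z)=\sum_{i=0}^{w-1}(a_j-a_{j+i})\le\frac{wK}{u}\le\frac{wb}8 .
\end{equation}
For $t>j$ let $q_t$ be the conditional law of $c_t$ given $Z$. Consider the randomized rule that returns $2^b-1$ independent draws from $q_T$. It misses $B_T$ with probability
\[
p=\E\big(1-q_T(B_T)\big)^{2^b-1}.
\]
By permutation invariance, $p$ is unchanged if $T$ is replaced by any $t\in I$. It suffices to show that $p\le1/2$, since we can then fix the randomness of the rule.

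\emph{Hiding the centers.} Given $(h,\mathbf x)$, do the following independently for each $t\in I$. Draw a uniform address $v_t\in\{0,1\}^b$. Form a table $S_t:\{0,1\}^b\to M(x_t)$ by setting $S_t(v_t)=c_t$ and drawing the other entries independently from $q_t$. Let $v=(v_t)_{t\in I}$ and $S=(S_t)_{t\in I}$. Then
\[
\ent(v,S\mid Z)=wb+\ent(c_I\mid Z)+(2^b-1)\sum_{t\in I}\ent(c_t\mid Z).
\]
Given $Z$, every entry of $S_t$ has law $q_t$, so $\ent(S\mid Z)\le2^b\sum_{t\in I}\ent(c_t\mid Z)$. Subtracting and using \eqref{eq:pin}, we get
\begin{equation}\label{eq:hidden}
\ent(v\mid S,Z)\ge\frac78\,wb .
\end{equation}

\emph{Reading the addresses.} Let $D$ be the set of $t\in I$ such that $S_t(a)\notin B_t$ for all $a\ne v_t$. Then $\E|D|=pw$. For $a\in\{0,1\}^b$ define the cell
\[
Y_t(a)=\big\{y\in\YY:\ \rho(y,S_t(a))\le r,\ \text{ and }\rho(y,S_t(a'))>r+\gamma\text{ for all }a'\ne a\big\}.
\]
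If $t\in D$ then $h(x_t)\in Y_t(v_t)$. If $y\in Y_t(a)$ and $y'\in Y_t(a')$ with $a\ne a'$, then
\[
\rho(y,y')\ge\rho(y',S_t(a))-\rho(y,S_t(a))>\gamma .
\]
So for each $t\in I$ and $i\in[b]$, the triple
\[
\Big(x_t,\ \bigcup_{a:\,a_i=0}Y_t(a),\ \bigcup_{a:\,a_i=1}Y_t(a)\Big)
\]
is a $\gamma$-question. It is determined by $(S,Z)$, and when $t\in D$ the answer of $h$ is the $i$-th bit of $v_t$.

Now fix a value of $(S,Z,D)$. Every possible value of $v_D\in\{0,1\}^{b|D|}$ is the vector of answers of some member of $\HH$ to one fixed sequence of questions. These values therefore form a binary class of VC Dimension at most $s$. Since $wb\ge32s$ and $\log(ez)\le z/4$ for $z\ge32$, Lemma \ref{lem:sauer} gives
\[
\ent(v_D\mid S,Z,D)\le s\log\frac{ewb}s\le\frac{wb}4 .
\]
It follows that
\[
\ent(v\mid S,Z)\le\ent(D)+\ent(v_D\mid S,Z,D)+\ent(v_{I\setminus D}\mid D)\le w+\frac{wb}4+(1-p)wb .
\]
Comparing with \eqref{eq:hidden} yields $p\le\frac18+\frac1b+\frac14\le\frac12$.
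\end{proof}

\subsection{Shrinking a Menu}

We now make the lists correct at all points, by taking a union over several rounds, as in the list compression schemes of \cite{BCDMY}. Let $\lambda=\lceil\log m\rceil+8$.

\begin{lemma}\label{lem:shrink}
Let $\lambda\le b\le K$ be integers, let $r\ge0$, and let $M$ be a menu of size $2^K$. There is a family $\MM$ of menus of size $2^{2b}$, with
\[
\log|\MM|\lesssim\lambda\,(s+b)\,(K/b)^2,
\]
such that every $h\in\HH$ that is $r$-close to $M$ is $(r+\gamma)$-close to a menu in $\MM$.
\end{lemma}
\begin{proof}
Say that a menu $M'$ \emph{serves} $h$ if $M'(x)$ meets $B_h(x)$ for all $x\in A$. In that case $h$ is $(r+\gamma)$-close to $M'$. Being served depends only on the map $B_h$, and there are at most $2^{m2^K}$ such maps. Among the functions that are $r$-close to $M$, keep one for each map $B_h$. It is enough to serve the resulting set $\GG$.

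Let $T$ be as in Lemma \ref{lem:predict}. We claim that for every nonempty $\GG'\subset\GG$, there are at most $(m2^K)^{\lambda T}$ menus of size $2^{2b}$ that together serve at least half of $\GG'$.

For each $h\in\GG'$ we maintain a set $U_h$, initially $A$, and we perform $\lambda$ rounds, stopping early if all these sets are empty. In each round, draw $h$ with probability proportional to $|U_h|$, and then draw $x_1,\ldots,x_T$ independently and uniformly from $U_h$. Let $F$ be the function that Lemma \ref{lem:predict} gives for this distribution. For each $h$, choose $x_1,\ldots,x_{T-1}\in A$ so that the menu
\[
x\mapsto F\big(x_1,\ldots,x_{T-1},x,\ c_h(x_1),\ldots,c_h(x_{T-1})\big)
\]
meets $B_h(x)$ at as many $x\in U_h$ as possible, and remove those $x$ from $U_h$. The best choice is at least as good as a random one, so $\sum_h|U_h|$ drops by at least half.

At the end $\sum_h|U_h|\le2^{-\lambda}m|\GG'|\le|\GG'|/2$, so $U_h$ is empty for at least half of the functions. Each of them is served by the pointwise union of its menus, which has size $\lambda2^b\le2^{2b}$. The function $F$ of a round is the same for all $h$. Hence the union is determined by the $T-1$ pairs $(x_t,c_h(x_t))$ chosen in each round, and there are at most $m2^K$ possible pairs. This proves the claim.

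Apply the claim repeatedly to the functions not yet served. After at most $1+m2^K\le2^{2K}$ applications none are left. Since $m\le2^K$, we get $\log|\MM|\le2K(\lambda T+1)$. Finally, $T\lesssim(s+b)K/b^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Once the lists are short, we can afford one question for every center. We then use the following lemma of Alon, Hanneke, Holzman and Moran, whose proof we recall.

\begin{lemma}[\cite{AHHM}]\label{lem:partial}
Let $\FF\subset\{0,1,*\}^n$. Suppose that there is no set of more than $s$ coordinates on which $\FF$ realizes all binary patterns. Then there is a set of at most $2^{s\log^2(n+1)}$ binary words such that every $f\in\FF$ agrees with one of them at all $i$ with $f_i\ne*$.
\end{lemma}
\begin{proof}
For $\FF'\subset\FF$ let $\sigma(\FF')$ be the number of coordinate sets on which $\FF'$ realizes all binary patterns, and let $\FF'_{i,\beta}=\{f\in\FF':f_i=\beta\}$. Then $\sigma(\FF')\ge\sigma(\FF'_{i,0})+\sigma(\FF'_{i,1})$, since a set counted twice on the right can be extended by $i$. Also $\sigma(\FF)\le(n+1)^s$.

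Given $f$, start with $\FF'=\FF$ and scan $i=1,\ldots,n$. Let $\beta$ maximize $\sigma(\FF'_{i,\beta})$, with ties broken toward $0$. If $f_i=1-\beta$, write $1-\beta$, record $i$, and replace $\FF'$ by $\FF'_{i,1-\beta}$. Otherwise write $\beta$. Each recorded index at least halves $\sigma(\FF')$, which stays positive because $f\in\FF'$. So at most $s\log(n+1)$ indices are recorded, and they determine the written word.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k_0=\max\{1,\lfloor\log s\rfloor\}$. Since $s^{2/k_0}\le16$, the claim for $k_0$ implies the claim for all larger $k$. So assume $k\le k_0$, and set
\[
b_i=\lceil\lambda s^{1-i/k}\rceil,\qquad i=0,\ldots,k-1 .
\]
We construct families $\MM_i$ of menus of size $2^{2b_i}$, such that every $h\in\HH$ is $(i+1)\gamma$-close to a menu in $\MM_i$. By Lemma \ref{lem:start}, $\MM_0$ can consist of one menu. To obtain $\MM_i$, apply Lemma \ref{lem:shrink} to each menu of $\MM_{i-1}$, with $K=2b_{i-1}$ and $b=b_i$. Here $K/b\le4s^{1/k}$. If $k\ge2$ then $s^{1/k}\ge2$, so in all cases $\sum_ib_i\le4\lambda s$. Therefore
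\[
\log|\MM_{k-1}|\lesssim\lambda s^{2/k}\sum_{i=1}^{k-1}(s+b_i)\lesssim s^{1+2/k}\lambda(k+\lambda).
\]

Fix $M\in\MM_{k-1}$. For each $x\in A$ and $c\in M(x)$ consider the $\gamma$-question
\[
\Big(x,\ \{y:\rho(y,c)>(k+1)\gamma\},\ \{y:\rho(y,c)\le k\gamma\}\Big).
\]
There are $n\le m2^{2b_{k-1}}$ such questions, and $\log(n+1)\lesssim\lambda s^{1/k}$. Apply Lemma \ref{lem:partial} to the answer vectors of $\HH$, with $*$ standing for no answer. This gives $2^{O(s^{1+2/k}\lambda^2)}$ binary words.

Suppose that $h$ is $k\gamma$-close to $M$, and take a word that agrees with its answers. At each $x$, the word gives the value $1$ to at least one center, and every such center is within $(k+1)\gamma$ of $h(x)$. Choosing the first such center at each $x$ defines a function that depends only on $M$ and the word. These functions cover $\HH$ on $A$. As $k+\lambda\lesssim\log(2ms)$, the theorem follows.
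\end{proof}

\section{Proofs of the Equivalence Results}

\subsection{Proof of Theorem \ref{thm:equiv}}

We omit $\HH$ from the notation when it is clear. We begin with the inequality that uses Theorem \ref{thm:main}.

\begin{lemma}\label{lem:covdim}
$\Cov_m\lesssim\Dim_m\log^4m$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$, and let $k=\lceil\log m\rceil$, $\gamma=\varepsilon/(k+1)$ and $s=\VC_\gamma(\HH)$. If $s\ge m$, then $\varepsilon^2m\le(k+1)^2\Dim_m$. If $s=0$, any two members of $\HH$ are within $\gamma$ at every point, so $\NN_\infty(\HH,m,\varepsilon)=1$. Otherwise $s^{2/k}\le4$, and Theorem \ref{thm:main} gives
\[
\varepsilon^2\log\NN_\infty(\HH,m,\varepsilon)\lesssim(k+1)^2\gamma^2s\log^2m\lesssim\Dim_m\log^4m .\qedhere
\]
\end{proof}

The lower bounds are the usual arguments of Assouad and Fano.

\begin{lemma}\label{lem:lowerbounds}
$\Dim_m\lesssim m\,\Risk_m^2$. If $\YY$ has diameter at most $1$, then $\Dim_m\lesssim1+\ADL_m$.
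\end{lemma}
\begin{proof}
Let $(x_i,P_i^0,P_i^1)$, $i\in[s]$, be shattered $\gamma$-questions, where $1\le s\le m$. For $b\in\{0,1\}^s$ let $h_b\in\HH$ give the answers $b$. Put $\phi_i(y)=\min\{\rho(y,P_i^0),\gamma\}$. Then $\phi_i\in\Lip$ and $\phi_i(h_b(x_i))=\gamma b_i$.

For the risk, use the loss $\ell(y,(P,\gamma))=\min\{\rho(y,P),\gamma\}$. By the triangle inequality, $\ell(y,(P_i^\beta,\gamma))\ge|\phi_i(y)-\gamma\beta|$, with equality on $P_i^0\cup P_i^1$. Let $\eta=\frac18\sqrt{s/m}$. Let $\DD_b$ be the law of $(x_i,(P_i^\beta,\gamma))$, where $i$ is uniform and $\beta=b_i$ with probability $\frac12+\eta$. Every $g:\XX\to\YY$ satisfies
\[
\ell_{\DD_b}(g)-\ell_{\DD_b}(h_b)\ge\frac{2\eta}s\sum_{i=1}^s\big|\phi_i(g(x_i))-\gamma b_i\big| .
\]
If $b$ and $b'$ differ in one bit, then $\KL(\DD_b^m\|\DD_{b'}^m)\le16\eta^2m/s=\frac14$, so by Pinsker's inequality their total variation distance is at most $\frac12$. Hence, when $b$ is uniform and $g$ is the output of any learner, each term of the sum has expectation at least $\gamma/4$. This gives $\Risk_m\ge\eta\gamma/2$, that is, $\gamma^2s\le256\,m\,\Risk_m^2$.

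For ADL, note that $\gamma\le1$. Take an encoder of expected length $n$ for the uniform distribution on the pairs $(x_i,\phi_i)$. Draw $b$ uniformly, encode $h_b$ independently $t=\lceil64/\gamma^2\rceil$ times, average the decoded functions, and threshold at $\gamma/2$. By Chebyshev's inequality, the expected fraction of wrongly recovered bits is at most $1/16$. By Fano's inequality, the $t$ strings carry at least $s/2$ bits of information about $b$. Each string has entropy at most $2n+2$, since it can be made prefix-free by doubling its bits and appending $01$. So $s/2\le t(2n+2)$, and $\gamma^2s\lesssim n+1$.
\end{proof}

The upper bound on the risk is chaining. The upper bound on ADL is the randomized telescoping sum of \cite{DK}, stopped at a finite level as in \cite{DG24}.

\begin{lemma}\label{lem:upperbounds}
$m\,\Risk_m^2\lesssim\Cov_m\log^2m$, also when $\Cov_m$ is defined with $\NN_2$. If $\YY$ has diameter at most $1$, then $\ADL_m\lesssim(1+\Cov_m)\log^2m$.
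\end{lemma}
\begin{proof}
Let $\NN$ be either $\NN_2$ or $\NN_\infty$, and define $\Cov_m$ accordingly. Let $\Delta$ be the supremum of $\rho(h(x),h'(x))$ over $x\in\XX$ and $h,h'\in\HH$. Then $\NN(\HH,m,\varepsilon)$ equals $1$ for $\varepsilon\ge\Delta$, and is at least $2$ for $\varepsilon<\Delta/2$. Thus $\Delta\le2\sqrt{\Cov_m}$, and we may assume $0<\Cov_m<\infty$. Put $\alpha=\sqrt{\Cov_m/m}$. For $\varepsilon>\alpha$ we have $\varepsilon^2m>\Cov_m$, and therefore $\log\NN(\HH,m,\varepsilon)\le\Cov_m/\varepsilon^2$. Hence
\begin{equation}\label{eq:integral}
\int_\alpha^\infty\sqrt{\log\NN(\HH,m,\varepsilon)}\,d\varepsilon\le\sqrt{\Cov_m}\,\ln(2\sqrt m).
\end{equation}
By symmetrization, the expected excess risk of an empirical risk minimizer is at most twice the Rademacher complexity of the loss class. If the minimum is not attained, use an arbitrarily accurate approximate minimizer. A cover of $\HH$ gives a cover of the loss class with the same radius. So Lemma \ref{lem:dudley} and \eqref{eq:integral} give $\Risk_m\lesssim\sqrt{\Cov_m/m}\,\log m$.

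For the second claim we use $\NN_\infty$. Fix at most $m$ pairs $(x,\phi)$. Let $n=1+\Cov_m$, and let $J\lesssim\log m$ be the least positive integer with $4^{-J}m\le n$. For $1\le j<J$ there is a $2^{-j}$-cover of $\HH$, on the points that occur in the pairs, of log-size at most $4^jn$. Given $h$, let $h_j$ be an element of this cover that approximates it, and let $h_0$ be a fixed constant function. For $1\le j<J$ put
\[
\delta_j(x,\phi)=\phi(h_j(x))-\phi(h_{j-1}(x)).
\]
Let $\delta_J(x,\phi)\in\{\pm2^{1-J}\}$ be random, with mean $\phi(h(x))-\phi(h_{J-1}(x))$. For every $1\le j\le J$ we have $|\delta_j|\le3\cdot2^{-j}$, and $\delta_j$ is described by $O(4^jn)$ bits. For $j=J$ this is because $m\le4^Jn$.

The encoder picks level $j$ with probability $4^{-j}$, and sends $j$ in unary followed by the description of $\delta_j$. The decoder then returns $\phi(h_0(x))+4^j\delta_j(x,\phi)$. With the remaining probability the encoder sends $0$, and the decoder returns $\phi(h_0(x))$. This estimate is unbiased, its variance at each pair is at most $9J$, and the code is prefix-free with expected length $O(Jn)$. Averaging $9J$ independent copies completes the proof.
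\end{proof}

Theorem \ref{thm:equiv} follows from the three lemmas and the inequality $\NN_2\le\NN_\infty$.

\subsection{Proof of Corollary \ref{cor:chain}}
\begin{proof}
Cover $\HH$ on $x_1,\ldots,x_m$ at radius $\varepsilon/(2\Lambda)$. For each element $\tilde h$ of this cover, cover $\GG$ on $\tilde h(x_1),\ldots,\tilde h(x_m)$ at radius $\varepsilon/2$. This shows that
\[
\NN_\infty(\GG\circ\HH,m,\varepsilon)\le\NN_\infty\big(\HH,m,\varepsilon/(2\Lambda)\big)\cdot\NN_\infty(\GG,m,\varepsilon/2).
\]
Hence $\Cov_m(\GG\circ\HH)\le4\Lambda^2\Cov_m(\HH)+4\Cov_m(\GG)$. Apply Lemma \ref{lem:upperbounds} to $\GG\circ\HH$, and Lemmas \ref{lem:covdim} and \ref{lem:lowerbounds} to $\HH$ and $\GG$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:contraction}}
\begin{proof}
Let $\alpha=\sqrt{\Cov_{dm}/(dm)}$. As before, we may assume $0<\alpha<\infty$. Apply Lemma \ref{lem:dudley}, with cutoff $\alpha\sqrt m$, to the vectors $(h(x_i))_{i\le m}\in\reals^{dm}$. Since $\NN_2(\HH,m,\varepsilon)\le\NN_\infty(\HH,dm,\varepsilon)$, inequality \eqref{eq:integral} for $dm$ points gives
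\[
G_m(\HH)\lesssim\alpha\sqrt d+\sqrt{\Cov_{dm}/m}\,\log(dm)\lesssim\sqrt{\Cov_{dm}/m}\,\log(dm).
\]
By Lemmas \ref{lem:covdim} and \ref{lem:lowerbounds}, $\Cov_{dm}\lesssim dm\,\Risk_{dm}^2\log^4(dm)$.
\end{proof}

\section{The Exponent Is Larger Than One}

\subsection{A Space in Which Questions Are Expensive}

The idea is to take a sum of Hamming cubes of rapidly growing dimensions. Suppose that we want $t$ bits to be readable from a point by $\gamma$-questions. The small cubes have too few points to hold $t$ bits, and the next few cubes are too light to create a distance of $\gamma$. So the bits must be visible in cubes of dimension much larger than $t$. By concentration of measure, this requires a distribution that is very far from uniform.

Fix $k$ and $\alpha$ as in Theorem \ref{thm:lower}. Choose an integer $u\ge1$ with $\frac u{(k+1)(u+1)}>\alpha$, and set
\[
L=(k+1)(u+1)+1,\qquad q=2L,\qquad\gamma=\frac{u+1}L .
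\]
Note that $(k+1)\gamma=1-1/L$. For an integer $R\ge2$, let $d_i=R^{i-1}$ and define
\[
\YY=\prod_{i=1}^L[q]^{d_i},\qquad\rho(y,y')=\frac1L\sum_{i=1}^L\frac{|\{j:y_{ij}\ne y'_{ij}\}|}{d_i}.
\]
This space has diameter $1$. Replacing each symbol by a suitably scaled standard basis vector embeds $(\YY,\rho)$ isometrically in $\ell_1$, and with another scaling it embeds $(\YY,\sqrt\rho)$ isometrically in Euclidean space. Let $\nu$ be the uniform distribution on $\YY$.

We use Marton's transportation inequality. Here $W_1(p,p')$ is the least expected distance under a coupling of $p$ and $p'$.

\begin{lemma}[{see \cite[Chapter 8]{BLM}}]\label{lem:marton}
Let $\mu$ be a product distribution on a finite product space with the metric $\sum_jw_j\mathbf 1[y_j\ne y_j']$. Every distribution $p$ on this space satisfies
\[
W_1(p,\mu)^2\le\frac12\Big(\sum_jw_j^2\Big)\KL(p\|\mu).
\]
\end{lemma}

\begin{lemma}\label{lem:expensive}
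Let $t\ge1$, and let $p_v$, $v\in\{0,1\}^t$, be distributions on $\YY$ whose supports are at pairwise distances at least $\gamma$. Their average $p$ satisfies
\[
\KL(p\|\nu)\ge\Big(\frac{R^u}{48\log q}-1\Big)t .
\]
\end{lemma}
\begin{proof}
Let $l\in\{0,\ldots,L\}$ be the largest index with $q^{d_1+\cdots+d_l}\le2^{t-1}$. Call the blocks $i\le l$ \emph{low} and the blocks $i>l+u$ \emph{high}. Draw $v$ uniformly and $y\sim p_v$, and let $z$ be the low part of $y$. Draw $v'$ independently from the conditional law of $v$ given $z$. Since $z$ takes at most $2^{t-1}$ values,
\[
\Pr(v=v')\le\sum_{z_0}\max_{v_0}\Pr(v=v_0,\,z=z_0)\le2^{t-1}\cdot2^{-t}=\frac12 .
\]
Let $p_{v,z}$ be the conditional law of the high part of $y$ given $(v,z)$. Measure distances between high parts by their contribution to $\rho$. The blocks that are neither low nor high contribute at most $u/L$. So when $v\ne v'$, the supports of $p_{v,z}$ and $p_{v',z}$ are at distance at least $\gamma-u/L=1/L$. In particular high blocks exist, and $l<L$. The maximality of $l$ now gives $t-1<2R^l\log q$, and thus $t\le3R^l\log q$.

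Let $\mu$ be the uniform distribution on high parts. By the chain rule,
\[
\E\,\KL(p_{v,z}\|\mu)\le\E\,\KL(p_v\|\nu)\le\KL(p\|\nu)+t .
\]
The squared weights of the high coordinates sum to $\sum_{i>l+u}\frac1{L^2d_i}\le\frac2{L^2R^{l+u}}$. The pairs $(v,z)$ and $(v',z)$ have the same law, so Lemma \ref{lem:marton} and Jensen's inequality give
\[
\frac1{2L}\le\E\,W_1(p_{v,z},p_{v',z})\le2\,\E\,W_1(p_{v,z},\mu)\le\frac2L\sqrt{\frac{\KL(p\|\nu)+t}{R^{l+u}}} .
\]
Hence $\KL(p\|\nu)+t\ge R^{l+u}/16\ge R^ut/(48\log q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We take a random class. The values of its large subclasses cannot be far from uniform, and this rules out both shattering and small covers.

\begin{proof}
Let $R$ tend to infinity with the other parameters fixed, and set
\[
s=\lceil4\log|\YY|\rceil,\qquad n=\Big\lfloor\frac{R^us}{100\log q}\Big\rfloor,\qquad m=2L^2(n+2).
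\]
Then $s$ has order $R^{L-1}$, and both $n$ and $m$ have order $s^{1+u/(L-1)}$, where $\alpha<\frac u{L-1}<\frac12$. So for large $R$,
\begin{equation}\label{eq:params}
m\le\min\{s^2,|\YY|\},\qquad n-s\ge s^{1+\alpha},\qquad\Big(\frac{R^u}{48\log q}-1\Big)s\ge n+2 .
\end{equation}

Draw $h_1,\ldots,h_{2^n}$ independently and uniformly from $\YY^{[m]}$. For a set $I$ of $N=2^s$ indices, let $p_{I,x}$ be the empirical distribution of $(h_i(x))_{i\in I}$. We claim that with positive probability
\begin{equation}\label{eq:typical}
\sum_{x=1}^m\KL(p_{I,x}\|\nu)<n+2\qquad\text{for every $I$ of size $N$.}
\end{equation}
An empirical distribution of $N$ independent draws from $\nu$ takes at most $(N+1)^{|\YY|}$ values, and it equals $p$ with probability at most $e^{-N\KL(p\|\nu)}$ \cite[Section 11.1]{CT}. The values at different points $x$ are independent, and there are at most $e^{nN}$ sets $I$. So \eqref{eq:typical} fails with probability at most
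\[
e^{nN}(N+1)^{m|\YY|}e^{-N(n+2)}\le e^{-N},
\]
where we used $m|\YY|\le|\YY|^2\le\sqrt N$ and $\ln(N+1)\le\sqrt N$. Fix functions that satisfy \eqref{eq:typical}, and let $\HH$ be the class they form.

Suppose that $\HH$ shatters $s$ $\gamma$-questions, $t_x$ of which concern the point $x$. Let $I$ contain one index for each vector of answers. If $t_x\ge1$, group the indices by their answers at $x$. This writes $p_{I,x}$ as the average of $2^{t_x}$ distributions whose supports are at pairwise distances at least $\gamma$. By Lemma \ref{lem:expensive} and \eqref{eq:params}, $\sum_x\KL(p_{I,x}\|\nu)\ge n+2$, contradicting \eqref{eq:typical}. Hence $\VC_\gamma(\HH)<s$.

Next fix $g:[m]\to\YY$, and suppose that there is a set $I$ of $N$ indices with
\[
\frac1m\sum_x\rho(h_i(x),g(x))\le1-\frac1L\qquad\text{for all }i\in I .
\]
For every $x$ we have $\E_{y\sim\nu}\,\rho(y,g(x))=1-\frac1{2L}$. As $\rho$ takes values in $[0,1]$, Pinsker's inequality and \eqref{eq:typical} give
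\[
\frac1{2L}\le\frac1m\sum_x\sqrt{\frac{\KL(p_{I,x}\|\nu)}2}<\sqrt{\frac{n+2}{2m}}=\frac1{2L},
\]
a contradiction. So each $g$ is within average distance $1-1/L=(k+1)\gamma$ of fewer than $2^s$ of the $h_i$. The average distance is at most the root mean square distance, and therefore
\[
\log\NN_2\big(\HH,m,(k+1)\gamma\big)\ge n-s\ge s^{1+\alpha}.
\]

Finally, consider the same class in the Euclidean metric $\sqrt\rho$, and let $\gamma'=\sqrt\gamma$. Its $\gamma'$-questions are the $\gamma$-questions of $\rho$. Root mean square distance $\sqrt{k+1}\,\gamma'$ in $\sqrt\rho$ is average distance $(k+1)\gamma$ in $\rho$. So both bounds carry over.
\end{proof}

\end{document}
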